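# Testing monotonicity of distributions in polynomial time: a quadratic price under sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a polynomial-time algorithm needs to test whether a distribution is monotone, when the underlying poset is part of its input. Let $s(P,\epsilon)$ be the optimal sample complexity for the poset $P$ at $L_1$ distance $\epsilon$, with no limit on computation. Our main result assumes the hardness of sparse learning parity with noise (LPN) over prime fields. We construct posets on $n$ elements with $s(P,3/4)=O(\sqrt n)$, and with $s(P,\epsilon)=O(n^{1-c(\epsilon)})$ for every fixed $\epsilon>0$, where $c(\epsilon)>0$. On these posets, polynomial-time algorithms need $n^{1-o(1)}$ samples even at distance $1.9$. Under the same assumption, it is hard to tell posets with $s(P,3/4)=O(\sqrt n)$ from posets with $s(P,1.9)\ge n^{1-o(1)}$.

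We prove unconditionally that neither quadratic gap can be enlarged. One polynomial-time algorithm tests every poset, at every $\epsilon$, with $O(s(P,\epsilon)^2)$ samples. For fixed $\epsilon<0.8$, linear programming finds a number between $s(P,2.5\epsilon)$ and $O(s(P,\epsilon)^2)$.

## 1 Introduction

A distribution $p$ on a finite poset $P=(V,\preceq)$ is *monotone* if $p(u)\le p(v)$ whenever $u\preceq v$. A monotonicity tester sees independent samples from $p$ and must tell monotone distributions from those at $L_1$ distance at least $\epsilon$ from all monotone ones. We write $s(P,\epsilon)$ for the least number of samples that allows this. For constant $\epsilon$ it ranges from a constant, for a star, to nearly $n=|V|$, for a matching.

Bhattacharyya, Fischer, Rubinfeld and Valiant [BFRV10] began the study of general posets with two aims. One was to design efficient testers that receive the poset as input. The other was to read the sample complexity from the structure of the poset, which they did through matchings and chain decompositions. The best possible outcome would be a polynomial-time tester that uses about $s(P,\epsilon)$ samples on every poset, together with an efficiently computable parameter that predicts this number.

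There is no evident computational obstacle to either aim. The domain is given explicitly, and time polynomial in its size is allowed. The property is convex, and the distance of a known distribution from it is the value of a small linear program.

We show that, under a standard cryptographic assumption, both aims are nevertheless out of reach. We also determine the worst-case loss. In each case a polynomial-time algorithm can achieve the square of the optimal sample complexity and, for a range of constant $\epsilon$, no smaller power.

### 1.1 Previous Work

Batu, Kumar and Rubinfeld [BKR04] showed that the total order has sample complexity $\tilde\Theta(\sqrt n)$. Acharya, Daskalakis and Kamath [ADK15] gave polynomial-time testers with the optimal $O(\sqrt n)$ samples for the total order and for grids of fixed dimension, at constant $\epsilon$.

For general posets, [BFRV10] proved a lower bound of $n^{1-o(1)}$ for the matching and of $\Omega(\sqrt n)$ for every poset with linearly many disjoint comparable pairs. It also gave upper bounds from chain decompositions. Aliakbarpour, Gouleakis, Peebles, Rubinfeld and Yodpinyanee [AGP+19] sharpened the bound for the matching to $\Theta(n/\log n)$ and reduced general posets to bipartite ones. They gave several further testers, one of which enumerates the endpoint sets of all matchings. All these lower bounds are information-theoretic. We know of no earlier separation between efficient and unrestricted testers for this problem.

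Such separations are known in learning [DGR99, DLS13, BKST25] and in high-dimensional statistics [BR13]. Ferreira Pinto, Palit and Raskhodnikova [FPR26] study time versus queries in property testing. They prove hierarchy theorems and conditional hardness of approximating the distance to halfspaces. In our setting, computing the distance is easy, and the difficulty lies in finding out which statistics of the sample to examine.

The result closest to our quadratic tester is due to Chakraborty, Fischer, Ghosh, Mishra and Sen [CFG+22]. They turn a $K$-sample tester for a *symmetric* property into a tolerant tester with $\tilde O(K^2)$ samples, which is efficient when the property is given by linear inequalities. We share their use of the birthday paradox, but rely on convexity in place of symmetry.

Our construction borrows several ideas. Graphs whose vertices are local solutions of a random constraint system were used for dense subgraph problems in [Fei02, BCG+12]. A hidden non-expanding set serves as a trapdoor in [ABW10], and dispersers amplify gaps in [Zuc96]. Moment matching comes from the lower bounds of [RRSS07, Val08] and was brought to monotonicity in [BFRV10].

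### 1.2 Our Results and Techniques

Our hardness results use the sparse LPN assumption over prime fields (Assumption 3). It says that $N^{1+o(1)}$ noisy sparse linear equations in $N$ unknowns look random.

**Efficient testers need polynomially more samples.** We give an efficiently samplable family of posets with $s(P,3/4)=O(\sqrt n)$. Under the assumption, a polynomial-time algorithm that is given $P$ needs $n^{1-o(1)}$ samples to tell monotone distributions from $1.9$-far ones (Theorem 5). The largest possible distance is $2$.

The separation does not depend on a delicate choice of distance. The same posets have $s(P,\epsilon)=O(n^{1-c(\epsilon)})$ for every fixed $\epsilon>0$. So the gap is polynomial for every fixed $\epsilon\le1.9$, and nearly quadratic for $3/4\le\epsilon\le1.9$. A bipartite variant extends the latter range down to $0.51$ (Corollary 15).

Each poset has a hidden set $A$ of minimal elements, which we call its key. Few elements of the middle layer lie above $A$, while any sizable set of other minimal elements lies below almost the whole middle layer. A tester that knows $A$ can work by counting collisions inside and outside $A$. We plant $A$ together with a set of decoys, both made of local solutions to sparse equations. The assumption hides the equations that the sample does not touch, and moment matching makes the touched ones look the same for the key and the decoys.

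**The sample complexity is hard to approximate.** Under the same assumption, no polynomial-time algorithm distinguishes posets with $s(P,3/4)=O(\sqrt n)$ from posets with $s(P,1.9)\ge n^{1-o(1)}$ (Theorem 14). At these distances, this rules out a tight characterization by width, matching number, or any other parameter computable in polynomial time.

**The square can be achieved.** With no assumption, a single polynomial-time algorithm is an $\epsilon$-tester for every poset once it has $O(s(P,\epsilon)^2)$ samples (Theorem 16). The constant is absolute, and nothing is lost in $\epsilon$. For fixed $\epsilon<0.8$, a fractional matching program computes a number between $s(P,2.5\epsilon)$ and $O(s(P,\epsilon)^2)$ (Theorem 19).

### 1.3 Preliminaries

For a distribution $p$ on $V$, let $\operatorname{dist}(p)$ be its $L_1$ distance from the set of monotone distributions. We call $p$ *$\epsilon$-far* if $\operatorname{dist}(p)\ge\epsilon$. For a function $f$ and a set $X$ we write $f(X)=\sum_{u\in X}f(u)$. Also, $z_+=\max(z,0)$, and logarithms written $\log$ are to base 2.

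**Definition 1** *For $\epsilon\in(0,2)$, an $\epsilon$-tester for $P$ accepts each monotone distribution, and rejects each $\epsilon$-far distribution, with probability at least $2/3$. The number $s(P,\epsilon)$ is the least positive number of samples with which an $\epsilon$-tester for $P$ exists.*

**Definition 2** *An* efficient tester *is a randomized algorithm that receives the order relation of $P$, a rational $\epsilon$ and a list of samples, and runs in time polynomial in the length of this input. Its sample complexity on $(P,\epsilon)$ is the least $K$ such that it is an $\epsilon$-tester for $P$ for every list length $K'\ge K$.*

An algorithm that chooses its own sample size fits this definition, since it can ignore surplus samples.

The *weight* of a vector is its number of nonzero entries. An *$r$-sparse equation* is a pair $(a,b)$, where $a\in\mathbb F_q^N$ is uniform among vectors of weight $r$ and $b\in\mathbb F_q$. In a *random* system, the equations are independent and each $b$ is uniform. In a *planted* system with noise $\eta$, we first draw a uniform $\sigma\in\mathbb F_q^N$. Then, independently for each equation, $b$ is set to $\langle a,\sigma\rangle$ with probability $1-\eta$ and is uniform otherwise.

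**Assumption 3 (Sparse LPN over prime fields)** *There are an integer $r\ge3$ and a rational $\eta\in(0,1)$ with the following property. Let a prime $q=N^{o(1)}$ and an integer $M=N^{1+o(1)}$ be computable in time $\mathrm{poly}(N)$. Then every randomized polynomial-time algorithm distinguishes planted from random systems of $M$ $r$-sparse equations with advantage $o(1)$.*

The binary form of this assumption goes back to [Fei02, Ale03]. Versions over larger fields are used in cryptography, for example in [ADI+17, DIJL23]. We need only one arity, constant noise, and barely more than linearly many equations.

**Claim 4** *Let $p$ be a distribution and $g$ a nonnegative monotone function. Then*
$$\operatorname{dist}(p)\le 2\max\Big\{\sum_u(g(u)-p(u))_+,\ \sum_u(p(u)-g(u))_+\Big\}.$$

**Proof** Call the two sums $S_+$ and $S_-$. If $g=0$ the bound is trivial. Otherwise, normalizing $g$ moves it by $|g(V)-1|=|S_+-S_-|$, and $\|g-p\|_1=S_++S_-$. ■

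## 2 Lower Bounds

The following is our main theorem. Only its last item uses the assumption.

**Theorem 5** *There is a randomized algorithm, running in time $\mathrm{poly}(N)$, that outputs a poset $P$ on $n=N^{1+o(1)}$ elements and distributions $p_0,p_1$ on $P$ with the following properties.*

1. *With probability $1-o(1)$, $p_0$ is monotone and $p_1$ is $1.9$-far.*
2. *With probability $1-o(1)$, $s(P,3/4)=O(\sqrt n)$, and $s(P,\epsilon)=O_\epsilon(n^{1-c(\epsilon)})$ for every $\epsilon\in(0,2)$. Here $c(\epsilon)=\Omega(\epsilon/\log(4/\epsilon))$.*
3. *Under Assumption 3, there is $K_0=n^{1-o(1)}$ such that every randomized polynomial-time algorithm, given $P$ and $K_0$ samples, distinguishes $p_0$ from $p_1$ with advantage $o(1)$.*

Section 2.1 shows that posets with a key are easy to test. Section 2.2 constructs such posets, and Section 2.3 proves the last item.

### 2.1 Testing monotonicity with respect to a poset with a key

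Throughout Section 2 we fix $D=100$.

**Definition 6** *A* layered poset *with parameter $m$ consists of an antichain $L$, an antichain $T$ of size $D^2m$, and a chain $Z$ of size $m$ lying above all of $L\cup T$. Every other relation has the form $u\prec v$ with $u\in L$ and $v\in T$.*

*A set $X\subseteq L$* $\theta$-disperses *if, for every $X'\subseteq X$ with $|X'|\ge\theta m$, all but at most $\theta m$ elements of $T$ lie above some element of $X'$.*

*A set $A\subseteq L$ is a* $\theta$-key *if $L\setminus A$ $\theta$-disperses and at most $\theta m$ elements of $T$ lie above some element of $A$.*

For a distribution $p$ on a layered poset, we use the rescaled function $x=mp$.

**Claim 7** *Suppose that $p$ is monotone and $X$ $\theta$-disperses. There are $0\le\beta\le\alpha\le p(Z)$ such that:*

- *$x\ge\alpha$ on $Z$, and $x\le\alpha$ on $L\cup T$;*
- *$x\le\beta$ on $X$, and $x\ge\beta$ on $T$, each with at most $\theta m$ exceptions.*

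*In particular, $D^2\beta\le p(T)+\theta$.*

**Proof** Let $\alpha$ be the minimum of $x$ on $Z$. Let $\beta$ be the $\lceil\theta m\rceil$-th largest value of $x$ on $X$, or $0$ if $X$ has fewer elements. The bound on $T$ follows by applying dispersion to the $\lceil\theta m\rceil$ heaviest elements of $X$. Summing it gives $p(T)\ge(D^2-\theta)\beta$, and $\beta\le1$. ■

**Lemma 8** *For each $\epsilon\in(0,2)$ there is $\theta_\epsilon>0$ such that every layered poset with a $\theta$-key, $\theta\le\theta_\epsilon$, satisfies $s(P,\epsilon)=O_\epsilon(m^{1-c(\epsilon)})$, where $c(\epsilon)=\Omega(\epsilon/\log(4/\epsilon))$. For $\epsilon=3/4$ the bound is $O(\sqrt m)$. Given the key, the testers run in polynomial time.*

**Proof** Let $A$ be the key and $B=L\setminus A$. We may assume that $m$ is large. Both testers use two subroutines, with a constant accuracy parameter $\zeta\in(0,1)$, and both are analyzed by the same repair.

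*The chain test.* Monotonicity on a chain of size $m$ can be tested at any constant distance with $O(\sqrt m)$ samples in polynomial time [ADK15]. Take $O_\zeta(\sqrt m)$ samples, run that tester on those in $Z$, and accept if there are too few of them. With probability $0.9$, this accepts when $p$ is nondecreasing on $Z$. With probability $0.9$, it rejects when $p|_Z$ is at distance more than $\zeta$ from every nonnegative nondecreasing function. Indeed, in that case $p(Z)>\zeta$ and the conditional distribution on $Z$ is $\zeta$-far.

*The moment test.* Put $\Phi_j(X)=\frac1m\sum_{u\in X}x(u)^j$. Take $\mathrm{Poi}(K)$ samples, and let $N_u$ be the number equal to $u$. Then
$$\hat\Phi_j=m^{j-1}K^{-j}\sum_{u\in X}N_u(N_u-1)\cdots(N_u-j+1)$$
has mean $\Phi_j=\Phi_j(X)$, and
$$\operatorname{Var}\hat\Phi_j=m^{2j-2}\sum_{i=1}^j\binom ji^2\frac{i!}{K^i}\sum_{u\in X}p(u)^{2j-i}\le\sum_{i=1}^j\binom ji^2 i!\Big(\frac{m^{1-1/j}}K\Big)^i\Phi_j^{2-i/j}.$$
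The inequality uses $\|\cdot\|_{2j-i}\le\|\cdot\|_j$.

Consider a constant number of moments, of orders at most a constant $j_0\ge2$. By Chebyshev's inequality, $O(m^{1-1/j_0})$ samples give $|\hat\Phi_j-\Phi_j|\le\frac\zeta4(1+\Phi_j)$ for all of them, with probability $0.9$. Truncating the Poisson sample size at $2K$ adds $o(1)$ to the error. We reject if an estimate exceeds $2$. Otherwise every moment is at most $3$ and is known to within $\zeta$. All the moments used below are at most $1$ for monotone $p$, so accurate estimates never cause a false rejection at this step.

*The repair.* Suppose that $p|_Z$ is within $\zeta$ of a nonnegative nondecreasing function $h$, and let $0\le\beta\le\alpha$. Define $g$ as follows.

- On $A$ it is $\min(p,\alpha/m)$, and on $B$ it is $\min(p,\beta/m)$.
- On the elements of $T$ that lie above some element of $A$, it is $\alpha/m$.
- On the rest of $T$, it is the point of $[\beta/m,\alpha/m]$ nearest to $p$.
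- On $Z$ it is $\max(h,\alpha/m)$.

This function is monotone. By Claim 4, $\operatorname{dist}(p)\le2\max(S_+,S_-)$, where
$$S_+\le\zeta+\theta\alpha+\frac1m\sum_Z(\alpha-mh)_++\frac1m\sum_T(\beta-x)_+,\tag{1}$$
$$S_-\le\zeta+\frac1m\sum_{A\cup T}(x-\alpha)_++\frac1m\sum_B(x-\beta)_+.\tag{2}$$

*The tester for $\epsilon=3/4$.* Let $U=\Phi_2(A\cup T)$, $W=\Phi_2(B)$ and $\Psi=\sqrt U+D\sqrt W$. Run the chain test with $\zeta=0.01$. Run the moment test accurately enough to accept when $\Psi\le0.71$ and reject when $\Psi>0.72$. This takes $O(\sqrt m)$ samples.

Suppose that $p$ is monotone, and put $y=p(A\cup T)$. Claim 7 gives $U\le y\,p(Z)$ and $D^2W\le y\,p(B)+O(\theta)$. Since $p(Z)+p(B)=1-y$,
$$\Psi\le\sqrt{2y(1-y)}+O(\sqrt\theta)\le1/\sqrt2+O(\sqrt\theta)\le0.71 .$$

Conversely, suppose that $h$ exists and $\Psi\le0.72$. Apply the repair with $\beta=\sqrt W/(2D)$ and $\alpha=\sqrt U/2+\beta$. For $z>0$ we have $(x-z)_+\le x^2/(4z)$, so (2) gives $S_-\le\zeta+\Psi/2$. (If $U$ or $W$ is zero, the corresponding sum vanishes.) By (1),
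$$S_+\le\zeta+\theta+\alpha+D^2\beta=\zeta+\theta+\Psi/2+\beta.$$
As $\beta<10^{-4}$, we get $\operatorname{dist}(p)<3/4$ for small $\theta$.

*The tester for general $\epsilon$.* Let $\gamma=1/\lceil25D^2/\epsilon\rceil$, and let $J$ be the least even integer with $(1+\gamma)^{-J}\le\gamma$. Let $Z_0$ be the lowest $\lceil\gamma m\rceil$ elements of $Z$. For multiples $0\le b\le a\le1$ of $\gamma$, define
$$F_1=\frac1m\sum_{A\cup T}x\Big(\frac x{a+2\gamma}\Big)^J,\qquad F_2=\frac1m\sum_Bx\Big(\frac x{b+2\gamma}\Big)^J,$$
$$F_3=\frac1{|T|}\sum_T\Big(\frac{1-x}{1-b+\gamma}\Big)^J,\qquad F_4=a-\frac{m\,p(Z_0)}{|Z_0|}.$$
Each is an affine combination of moments of order at most $J+1$, with coefficients bounded in terms of $\gamma$. So the moment test finds them all to within $\gamma$ from $O_\epsilon(m^{1-1/(J+1)})$ samples. Accept if the chain test with $\zeta=\gamma^2$ accepts and, for some pair $(a,b)$, all four estimates are at most $3\gamma$.

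Suppose that $p$ is monotone. Obtain $(a,b)$ by rounding down the pair $(\alpha,\beta)$ of Claim 7. Outside the exceptional elements, every ratio raised to the power $J$ lies in $[0,1/(1+\gamma)]$. On the exceptional elements it lies in $[0,1/\gamma]$. Hence $F_1,F_2,F_3\le\gamma+\theta\gamma^{-J}\le2\gamma$ for small $\theta$, and $F_4\le0$.

Conversely, suppose that $h$ exists and all four true values are at most $4\gamma$. Apply the repair with $\alpha=a+2\gamma$ and $\beta=b+2\gamma$, both at most $2$. By (2), $S_-\le\gamma^2+F_1+F_2\le9\gamma$.

The average of $mh$ on $Z_0$ is at least $a-5\gamma$, so $mh\ge a-5\gamma$ on $Z\setminus Z_0$. The term for $Z$ in (1) is therefore at most $7\gamma+2|Z_0|/m\le11\gamma$. Since $J$ is even and $F_3\le4\gamma$, at most $4\gamma|T|$ elements of $T$ have $x\le b-\gamma$. The term for $T$ in (1) is therefore at most $11\gamma D^2$. Thus $S_+\le12\gamma D^2$ and $\operatorname{dist}(p)\le24\gamma D^2<\epsilon$. We take $c(\epsilon)=1/(J+1)$. ■

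### 2.2 Posets from sparse linear equations

We need two laws with equal moments, one with a large atom at zero and the other with that atom moved slightly.

**Lemma 9** *Let $d\ge2$ and $\omega=d^{-2}(2d)^{-d-2}$. There are distributions $\nu_0$ on $\{0\}\cup[\frac12,1]$ and $\nu_1$ on $\{\omega\}\cup[\frac12,1]$ with the same first $d$ moments, with mean $\mu=3/(4d^2)$, and with $\nu_0(0)=\nu_1(\omega)=1-d^{-2}$.*

**Proof** Let $z_j=\frac12+\frac j{2d}$ for $0\le j\le d$, and let $\ell_j$ be the Lagrange basis polynomials for these nodes. Besides the stated atoms, set
$$\nu_0(z_j)=\frac1{d^2(d+1)},\qquad\nu_1(z_j)=\nu_0(z_j)+(1-d^{-2})\big(\ell_j(0)-\ell_j(\omega)\big).$$
On $[0,1]$ we have $|\ell_j'|\le d(2d)^d$, so $\nu_1(z_j)\ge0$. Every polynomial $Q$ of degree at most $d$ satisfies $\sum_jQ(z_j)(\ell_j(0)-\ell_j(\omega))=Q(0)-Q(\omega)$. Hence $Q$ has the same integral under both measures. The case $Q=1$ shows that $\nu_1$ is a distribution. ■

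Take $r$ and $\eta$ from Assumption 3. (Any values will do for the unconditional statements.) For large $N$, set
$$d=\lfloor\log\log\log N\rfloor,\qquad k=(2d)^{d+3},\qquad\pi=\tfrac12(1-\eta)^k\mu^k,\qquad\theta=d^{-1/2}.$$
Let $q$ be the least prime that is at least $d/\pi$, and set
$$M=Nq^{2k+1},\qquad m=\lfloor\pi M/D\rfloor.$$
We have $k=(\log N)^{o(1)}$ and $\log q=O(k\log d)$. Hence $q^k=N^{o(1)}$ and $Nq^3\le m\le M=N^{1+o(1)}$.

Let $T$ be a set of size $D^2m$. We make the following random choices.

1. Draw a uniform $\sigma\in\mathbb F_q^N$. For each $j\in[M]$, draw a uniform vector $a_j\in\mathbb F_q^N$ of weight $k$, with support $I_j$. Declare $j$ *clean* with probability $(1-\eta)^k$.
2. For each $v\in T$, form a set $R_v$ from $dq$ independent uniform elements of $[N]\times\mathbb F_q$.
3. For $c\in\{0,1\}$ and $i\in[N]$, draw $w^c_i$ from $\nu_c$, all independently. Each clean $j$ independently gets *type* $0$ with probability $\frac12\prod_{i\in I_j}w_i^0$, type $1$ with probability $\frac12\prod_{i\in I_j}w_i^1$, and otherwise no type. The other indices have no type.

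We call the outcome of the first two steps the *frame*.

Given right-hand sides $b_1,\dots,b_M$, we define a layered poset. Its bottom layer is
$$L=\{(j,y):j\in[M],\ y\in\mathbb F_q^{I_j},\ \langle a_j,y\rangle=b_j\}.$$
The *pairs* of $(j,y)$ are $(i,y_i)$ for $i\in I_j$. We put $(j,y)\prec v$ if $R_v$ contains one of these pairs. The poset has $n=Mq^{k-1}+(D^2+1)m=N^{1+o(1)}$ elements.

We use three versions. In each, $b_j=\langle a_j,\sigma\rangle$ for certain $j$, and the other $b_j$ are independent and uniform.

| Poset | $b_j$ is set to $\langle a_j,\sigma\rangle$ for |
|---|---|
| $P_{\rm null}$ | no $j$ |
| $P_{\rm key}$ | every $j$ that has a type |
| $P_{\rm full}$ | every clean $j$ |

Both $P_{\rm key}$ and $P_{\rm full}$ contain the sets $A_c=\{(j,\sigma|_{I_j}):j\text{ has type }c\}$. The set $A_0$ will be the key, and $A_1$ holds the decoys. On either poset, let $f_c$ be $1$ on $A_c$, $0$ on $L\setminus A_c$, and $2$ on $Z$. For $v\in T$, let
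$$f_c(v)=2\Big(1-\prod_{i:\,(i,\sigma_i)\in R_v}(1-w_i^c)\Big).$$
Put $p_c=f_c/f_c(V)$. The algorithm of Theorem 5 outputs $(P_{\rm key},p_0,p_1)$.

**Lemma 10** *With probability $1-o(1)$:*

1. *$A_0$ is a $\theta$-key of $P_{\rm key}$, and $\emptyset$ is a $\theta$-key of $P_{\rm null}$.*
2. *On both $P_{\rm key}$ and $P_{\rm full}$, $p_0$ is monotone and $p_1$ is $1.9$-far.*

**Proof** If $v\in T$ lies above an element of $A_0$, then $R_v$ contains a pair $(i,\sigma_i)$ with $w_i^0\ge\frac12$. This has two consequences. First, $f_0(v)\ge1$, so $p_0$ is always monotone. Second, a given $v$ contains such a pair with probability at most $dq\cdot q^{-1}d^{-2}=1/d$. By Markov's inequality, with probability $1-o(1)$ at most $\theta m$ elements of $T$ lie above $A_0$. In the same way $\mathbb Ef_1(v)\le2d\mu$, so $f_1(T)=o(m)$ with probability $1-o(1)$.

With probability $1-o(1)$, both vectors $w^c$ have average within $N^{-1/3}$ of $\mu$, and at least $0.9N$ entries of $w^1$ equal $\omega$. Fix such weights, and fix $\sigma$. The equations, with their types, are now independent.

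Sampling $k$ indices with or without replacement differs by at most $k^2/N$ in total variation, and $\pi=N^{-o(1)}$. So each equation has type $c$ with probability $(1+o(1))\pi$. It follows that $|A_c|=(1+o(1))Dm$ with probability $1-o(1)$.

*Small sets of pairs support few elements outside the key.* Fix $S\subseteq[N]\times\mathbb F_q$ with $|S|\le N/4$, and let $S_i=\{z:(i,z)\in S\}$. In $P_{\rm key}$, let $Y_j$ count the elements $(j,y)\in L\setminus A_0$ with all their pairs in $S$. We use Maclaurin's inequality in the form
$$\mathbb E\prod_{i\in I_j}z_i\le\Big(\frac1N\sum_iz_i\Big)^k\qquad(z_1,\dots,z_N\ge0).$$

Condition on $I_j$ and on the type of $j$. The nonzero coefficients of $a_j$ are still uniform. If $j$ has no type, a given $y$ satisfies the equation with probability $1/q$. If $j$ has a type, a given $y\ne\sigma|_{I_j}$ satisfies it with probability at most $1/(q-1)$. So the elements outside $A_0\cup A_1$ contribute at most $\frac2q\,\mathbb E\prod_{i\in I_j}|S_i|\le2/q\le2\pi/d$ to $\mathbb EY_j$.

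For $A_1$, let $I=\{i:\sigma_i\in S_i\}$. This set omits at least $0.65N$ indices of weight $\omega$, so $\frac1N\sum_{i\in I}w_i^1\le\mu-\omega/2$. The contribution of $A_1$ is therefore at most
$$\tfrac12(1-\eta)^k(\mu-\omega/2)^k\le\pi e^{-k\omega/(2\mu)}\le\pi e^{-d}.$$

Thus $\mathbb EY_j\le3\pi/d$. Since $0\le Y_j\le q^{k-1}$ and $\pi/d\ge1/q$, Hoeffding's inequality gives
$$\Pr\Big[\sum_jY_j\ge4\pi M/d\Big]\le\exp(-2M/q^{2k})=e^{-2qN}.$$
There are at most $2^{qN}$ sets $S$, and $4\pi M/d<\theta m$. So with probability $1-o(1)$, any $\theta m$ or more elements of $L\setminus A_0$ have more than $N/4$ distinct pairs among them.

*Large sets of pairs meet almost every $R_v$.* If $|S|>N/4$, then $R_v$ misses $S$ with probability at most $e^{-d/4}$. The probability that more than $(e^{-d/4}+1/q)|T|$ of the sets $R_v$ miss $S$ is at most $\exp(-2|T|/q^2)\le e^{-2qN}$. This count is less than $\theta m$, and we can again take a union bound over $S$.

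Together, the two facts show that $L\setminus A_0$ $\theta$-disperses in $P_{\rm key}$. For $P_{\rm null}$ the same argument applies to all of $L$, using only the case of a uniform right-hand side. This proves item 1.

The relations between $A_1$ and $T$ are the same in $P_{\rm key}$ and $P_{\rm full}$, so $A_1$ $\theta$-disperses in both. By Claim 7, every monotone $p$ has $p(A_1)\le\beta|A_1|/m+\theta\le1/D+o(1)$. On the other hand, $p_1(A_1)=D/(D+2)\pm o(1)$. Therefore
$$\|p-p_1\|_1\ge2\Big(\frac{100}{102}-\frac1{100}\Big)-o(1)>1.9.\qquad■$$

Since $\theta\to0$ and $m\le n$, Lemmas 8 and 10 prove items 1 and 2 of Theorem 5.

### 2.3 Hiding the key

The *degree* of an index $i$ is the number of sets $I_j$ that contain it, plus the number of sets $R_v$ that contain a pair with first coordinate $i$. Put
$$\Delta=6(kM+dq|T|)/N+2\log N,\qquad\lambda=N^{-1/d}/(2\Delta),\qquad K_0=\lfloor\lambda m\rfloor.$$
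By the Chernoff bound, all degrees are at most $\Delta$ with probability $1-o(1)$. Since $\Delta=N^{o(1)}$, we have $K_0=n^{1-o(1)}$.

We generate a sample from $p_c$ as follows. Independently of everything else, give each $j\in[M]$ a $\mathrm{Poi}(\lambda)$ number of *tickets*, and give each element of $T\cup Z$ a $\mathrm{Poi}(2\lambda)$ number.

- A ticket of $j$ yields the point $(j,\sigma|_{I_j})$ if $j$ has type $c$, and nothing otherwise.
- A ticket of $v\in T\cup Z$ yields the point $v$ with probability $f_c(v)/2$.

Given $f_c$, the numbers of copies of the elements $u$ are independent $\mathrm{Poi}(\lambda f_c(u))$ variables. Conditioned on their number, the points in random order are thus independent samples from $p_c$. With probability $1-o(1)$, $Z$ alone yields at least $K_0$ points. So it is enough to show that the two multisets of points cannot be distinguished.

Call $j$ *touched* if it has a ticket. The *load* of $i$ is the total number of tickets held by the $j$ and $v$ counted in its degree. Let $H$ be the set of indices with positive load. In a frame with degrees at most $\Delta$, each load is Poisson with mean at most $N^{-1/d}$, so it exceeds $d$ with probability at most $N^{-(d+1)/d}$. By a union bound and Markov's inequality, in any such frame we have, with probability $1-o(1)$,
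$$\text{every load is at most }d,\qquad|H|\le N^{1-1/(2d)}.\tag{3}$$

The *transcript* records two things. For each touched $j$, it records whether $j$ has the type being sampled, the other type, or no type. For each $v\in T$, it records the number of points yielded.

**Lemma 11** *Fix a frame and tickets for which every load is at most $d$. The transcript has the same distribution for $c=0$ and $c=1$.*

**Proof** Given the weights, the entries of the transcript are independent. The probability of a given transcript is $Q(w^c,w^{1-c})$, for a polynomial $Q$ that does not depend on $c$. The factor for a touched $j$ is multilinear and involves only indices in $I_j$. The factor for $v$ involves only indices that occur in $R_v$, and its degree in each variable is at most the number of tickets of $v$. So $Q$ has degree at most $d$ in each of its $2N$ variables. These variables are independent, and $\nu_0,\nu_1$ agree on their first $d$ moments. Hence $\mathbb EQ(w^0,w^1)=\mathbb EQ(w^1,w^0)$. ■

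The sample reveals information about $\sigma$ on $H$, so our reduction will choose those coordinates itself. It must then produce equations with varying numbers of unknowns outside $H$. The next lemma obtains them from equations of one arity.

**Lemma 12** *For some $M'=O(kM+N\log N)$ there is a polynomial-time algorithm with the following behavior. It receives a system of $M'$ $r$-sparse equations, a set $H$ with $|H|\le N^{1-1/(2d)}$, and at most $M$ integers $k_j\in[2r^2,k]$. The set and the integers are chosen independently of the system.*

*Up to total variation distance $o(1)$, it outputs equations $(a_j',b_j')$, where the $a_j'$ are independent and uniform among vectors of weight $k_j$ supported outside $H$. If the input is random, the $b_j'$ are independent and uniform. If the input is planted with solution $\sigma'$, then independently each $b_j'$ is set to $\langle a_j',\sigma'\rangle$ with probability $(1-\eta)^k$ and is uniform otherwise.*

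**Proof** Use half of the input as a stream of $r$-sparse equations. File each remaining equation under a random index from its support. Suppose for now that the stream and the files are infinite.

We build a second stream by repeated trials. In a trial, choose a uniform index $i$, add the next two equations filed under $i$, and keep the sum if its weight is exactly $2r-1$. A trial succeeds with probability at least $1/2$. The law of a kept vector is invariant under permuting the coordinates and under rescaling each by a nonzero constant. It is therefore uniform among vectors of weight $2r-1$.

Since $r$ and $2r-1$ are coprime and $k_j\ge2r^2$, we can write $k_j$ as a sum of terms equal to $r$ or $2r-1$. For each term, read the corresponding stream until an equation appears that avoids $H$ and the supports already chosen for this $j$. Each read succeeds with probability at least $1-2r(|H|+k)/N\ge1/2$. Add the chosen equations. By the same symmetry, applied outside $H$, the resulting vector has the required law.

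The sum involves a known number $e\le k$ of input equations. None is reused, and all were selected by their left-hand sides alone. In the planted case, none of them is noisy with probability $(1-\eta)^e$, and otherwise the error of the sum is uniform. Keep the right-hand side with probability $(1-\eta)^{k-e}$, and otherwise replace it by a uniform value. This gives the required law in both cases.

With probability $1-o(1)$ we read at most $3kM$ equations from each stream, make at most $7kM$ trials, and take $O(kM/N+\log N)$ equations from each file. If the constant in $M'$ is large enough, the Chernoff bound shows that the finite input supplies all of these with probability $1-o(1)$. ■

**Proof of Theorem 5, item 3** Let $\mathrm{Real}_c$ consist of the equations $(a_j,b_j)$ of $P_{\rm key}$, the sets $R_v$, and the multiset of points generated from $p_c$. Let $\mathrm{Ideal}_c$ be the same, except that $b_j$ is replaced by a fresh uniform value for every untouched $j$.

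One can generate $\mathrm{Ideal}_c$ from the frame, the tickets and the transcript, without knowing $c$. By (3) and Lemma 11, $\mathrm{Ideal}_0$ and $\mathrm{Ideal}_1$ are at total variation distance $o(1)$. It remains to show that $\mathrm{Real}_c$ and $\mathrm{Ideal}_c$ are computationally indistinguishable. Given a system of $M'=N^{1+o(1)}$ $r$-sparse equations, proceed as follows.

1. Draw the weights, the sets $R_v$, the tickets, and the vectors $a_j$ for touched $j$. These determine $H$. Abort if $|H|>N^{1-1/(2d)}$.
2. Draw $\sigma|_H$ uniformly. Generate the types and right-hand sides of the touched equations, and the multiset of points, as in $\mathrm{Real}_c$. This uses no coordinate of $\sigma$ outside $H$.
3. For each untouched $j$, draw a uniform vector of weight $k$. Let $a_j^H$ be its part inside $H$, and let $k_j$ be its weight outside $H$. Abort if some $k_j<2r^2$.
4. Obtain $(a_j',b_j')$ from Lemma 12, and set $a_j=a_j^H+a_j'$. With probability $\frac12\prod_{i\in I_j}w_i^0+\frac12\prod_{i\in I_j}w_i^1$, set $b_j=b_j'+\langle a_j^H,\sigma|_H\rangle$. Otherwise choose $b_j$ uniformly.

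All the random choices can be made in polynomial time with negligible error. Step 1 aborts with probability $o(1)$ by (3). An abort in step 3 requires a support with at least $k/2$ indices in $H$. This has probability at most $M2^k(|H|/N)^{k/2}\le M2^kN^{-k/(4d)}=o(1)$.

The vectors $a_j$ of step 4 are independent and uniform of weight $k$. Suppose that the input is planted with solution $\sigma'$, and extend $\sigma|_H$ by $\sigma'$ outside $H$. The result is a uniform $\sigma$. Each untouched $b_j$ is set to $\langle a_j,\sigma\rangle$ with exactly the probability that $j$ has a type, and is uniform otherwise. So the output is within $o(1)$ of $\mathrm{Real}_c$. If the input is random, the output is within $o(1)$ of $\mathrm{Ideal}_c$.

By Assumption 3, a polynomial-time algorithm has advantage $o(1)$ between $\mathrm{Real}_c$ and $\mathrm{Ideal}_c$, and hence between $\mathrm{Real}_0$ and $\mathrm{Real}_1$. The poset and $K_0$ samples can be produced from $\mathrm{Real}_c$ in polynomial time, except with probability $o(1)$. ■

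### 2.4 Applications of the construction

**Corollary 13** *Suppose that Assumption 3 holds, and fix a rational $\epsilon\in(0,1.9]$ and constants $\epsilon'\in(0,2)$ and $\delta>0$. No efficient tester has sample complexity $O(s(P,\epsilon')^{1+c(\epsilon')})$ on $(P,\epsilon)$ for all $P$. If $\epsilon\ge3/4$, none has sample complexity $O(s(P,\epsilon)^{2-\delta})$ on $(P,\epsilon)$ for all $P$.*

**Proof** On the posets that satisfy item 2 of Theorem 5, either bound is $n^{1-\Omega(1)}$, which is less than $K_0$. The tester would then distinguish $p_0$ from $p_1$ with advantage $1/3-o(1)$. ■

The other two posets of Section 2.2 show that the sample complexity itself is hard to compute.

**Theorem 14** *With probability $1-o(1)$, $P_{\rm null}$ satisfies the upper bounds in item 2 of Theorem 5, while $s(P_{\rm full},1.9)\ge n^{1-o(1)}$. Under Assumption 3, every randomized polynomial-time algorithm distinguishes $P_{\rm null}$ from $P_{\rm full}$ with advantage $o(1)$.*

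**Proof** The bounds for $P_{\rm null}$ follow from Lemmas 8 and 10. Indistinguishability follows from Lemma 12 with $H=\emptyset$ and every $k_j=k$.

The poset $P_{\rm full}$ does not depend on the weights or the types, so we may draw these after fixing the frame and the poset. By Lemma 10 and Markov's inequality, with probability $1-o(1)$ the frame and poset have two properties: all degrees are at most $\Delta$, and $p_1$ is $1.9$-far with conditional probability $1-o(1)$. Fix such a choice, and recall that $p_0$ is always monotone.

The multiset of points is determined by the frame, the tickets and the transcript. By (3) and Lemma 11, its laws for $c=0$ and $c=1$ are at total variation distance $o(1)$. So no algorithm, whatever its running time, is a $1.9$-tester for this poset with $K_0$ samples. ■

The long chain is not needed for the quadratic gaps.

**Corollary 15** *Theorems 5 and 14 also hold for bipartite posets, with their upper bounds on the sample complexity replaced by the single bound $s(P,0.51)=O(\sqrt n)$.*

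**Proof** Delete all relations inside $T\cup Z$. The distribution $p_0$ remains monotone, and the indistinguishability arguments are unaffected. Claim 7 still holds, except for the bound $x\le\alpha$ on $T$. That bound was not used to show that $p_1$ is far.

For the tester, omit the chain test and use $U=\Phi_2(A)$ in the definition of $\Psi$. A monotone $p$ has
$$\Psi\le\sqrt{p(A)p(Z)}+\sqrt{p(B)p(T)}+o(1)\le\tfrac12+o(1).$$
For a general $p$ with $\Psi\le0.505$, choose $\beta=\sqrt W/(2D)$ and $\alpha=\sqrt U/2+\beta$ as before. Truncate $x$ at $\alpha$ on $A$ and at $\beta$ on $B$. Raise it to at least $\beta$ on $T$, and to at least $\alpha$ on $Z$ and on the elements above $A$. The computation in Lemma 8 gives $\operatorname{dist}(p)\le\Psi+2\beta+o(1)<0.51$. ■

## 3 Monotonicity testers via the empirical distribution

The results of this section use no hardness assumption.

**Theorem 16** *There are an efficient tester and an absolute constant $C$ such that the sample complexity of the tester on every $(P,\epsilon)$ is at most $C\,s(P,\epsilon)^2$.*

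Call a list of $K$ elements of $V$ *suspicious* if its last entry can be replaced by some element, possibly the same one, so that the empirical distribution becomes $\epsilon$-far. This can be decided by solving $n$ linear programs. The tester is as follows.

1. Split the samples into $2000$ lists of equal length $K$, discarding any remainder.
2. Reject if more than $1/20$ of the lists are suspicious. Otherwise accept.

Completeness comes from the next lemma.

**Lemma 17** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, if $p$ is monotone and $K\ge C_\delta\,s(P,\epsilon)^2$, then a list of $K$ samples from $p$ is suspicious with probability at most $\delta$.*

**Proof** By majority vote, there is an $\epsilon$-tester with error at most $\delta/4$ that uses $t=O_\delta(s(P,\epsilon))$ samples. Suppose that $K\ge4t^2/\delta$. Draw the list and, if it is suspicious, change its last entry to make the empirical distribution $\epsilon$-far. Run the tester on the entries at $t$ independent uniform positions.

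On a suspicious list, the tester rejects with probability at least $1/2$. On the other hand, the positions are distinct and avoid the last one with probability at least $1-t^2/K$. This event is independent of the list, and conditioned on it the tester sees independent samples from $p$. So the overall probability of rejection is at most $\delta/2$. ■

The freedom to change one entry is what lets us keep the same $\epsilon$. We use it through an inequality of Feige.

**Theorem 18 ([Fei06])** *If $Y_1,\dots,Y_t$ are independent nonnegative random variables with means at most $1$, then $\Pr\big[\sum_iY_i<\mathbb E\sum_iY_i+1\big]\ge1/13$.*

**Proof of Theorem 16** Let $p$ be $\epsilon$-far. The distance to a convex set is a finite convex function on $\mathbb R^V$, so it has a subgradient $g$ at $p$. Every distribution $p'$ with $\langle g,p'\rangle\ge\langle g,p\rangle$ is then $\epsilon$-far.

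Let $u^*$ maximize $g$. For samples $u_1,\dots,u_K$, put $Y_i=g(u^*)-g(u_i)$. These variables are nonnegative, with mean $\rho=g(u^*)-\langle g,p\rangle$. The empirical distribution $p'$ of $u_1,\dots,u_{K-1},u^*$ satisfies
$$\langle g,p'\rangle-\langle g,p\rangle=\rho-\frac1K\sum_{i<K}Y_i.$$
If $\rho=0$, this is zero almost surely. Otherwise Theorem 18, applied to the $Y_i/\rho$, shows that it is nonnegative with probability at least $1/13$.

So a list is suspicious with probability at least $1/13$ when $p$ is $\epsilon$-far. By Lemma 17, the probability is at most $1/50$ when $p$ is monotone and $C$ is large enough. Chebyshev's inequality over the $2000$ lists bounds both error probabilities by $1/3$. ■

The proof uses only that the property is closed and convex, and that the distance to it can be computed in polynomial time. For monotonicity we can also compute a sufficient sample size.

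**Theorem 19** *For every fixed rational $\epsilon\in(0,0.8)$, there is a polynomial-time algorithm that, given $P$, outputs a number $K$ with $s(P,2.5\epsilon)\le K\le O_\epsilon(s(P,\epsilon)^2)$.*

**Proof** For $\kappa>0$, let $\Lambda(\kappa)$ be the maximum of $\sum_{u\prec v}y_{uv}$ over monotone distributions $p$ and numbers $y_{uv}\ge0$, subject to
$$\sum_{v:\,u\prec v}y_{uv}\le\min(p(u),\kappa)\quad\text{for all }u,\qquad\sum_{u:\,u\prec v}y_{uv}\le\kappa\quad\text{for all }v.$$
This is a linear program in $(p,y)$. Find the least positive integer $h$ with $\Lambda(1/h)\le1.2\epsilon$. Since $\Lambda(\kappa)\le n\kappa$, we have $h\le\lceil n/\epsilon\rceil$. Output $K=\lceil C'h/\epsilon^2\rceil$ for a large absolute constant $C'$.

*The output is large enough.* Let $\kappa=1/h$ and fix a monotone $p$. By the max-flow min-cut theorem, there are sets $X,Y$ such that every pair $u\prec v$ has $u\in X$ or $v\in Y$, and
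$$\sum_{u\in X}\min(p(u),\kappa)+\kappa|Y|\le1.2\epsilon.$$
We may shrink $Y$ to the set of elements strictly above some element outside $X$. Then $Y$ is an up-set.

Let $\hat p$ be the empirical distribution of $K$ samples. Define $g$ to be $p+\kappa$ on $Y$ and $(p-\kappa)_+$ on $X\setminus Y$. Elsewhere, let it be the point of $[p-\kappa,p+\kappa]$ nearest to $\hat p$. Everywhere we have $(p-\kappa)_+\le g\le p+\kappa$. For $u\prec v$, either $v\in Y$ or $u\in X\setminus Y$, and in both cases $g(u)\le g(v)$.

The set $Q=Y\cup\{u\in X:p(u)\ge\kappa\}$ has at most $h$ elements. On $Q$ we have $|\hat p-g|\le|\hat p-p|+\kappa$. On $X\setminus Q$ we have $g=0$. Elsewhere $|\hat p-g|\le(\hat p-p)^2/(4\kappa)$. Since $\mathbb E\|\hat p-p\|_2^2\le1/K$,
$$\mathbb E\|\hat p-g\|_1\le1.2\epsilon+\sqrt{h/K}+h/(4K).$$
By Claim 4, $\mathbb E\operatorname{dist}(\hat p)\le2.42\epsilon$. If instead $p$ is $2.5\epsilon$-far, Jensen's inequality gives $\mathbb E\operatorname{dist}(\hat p)\ge2.5\epsilon$. One sample changes $\operatorname{dist}(\hat p)$ by at most $2/K$. By McDiarmid's inequality, comparing $\operatorname{dist}(\hat p)$ with $2.46\epsilon$ is a $2.5\epsilon$-tester.

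*The output is small enough.* Put $\gamma=\epsilon/20$. We may assume that $h-1\ge\gamma^{-2}$. Let $\kappa=1/(h-1)$, take a feasible $(p,y)$ of value more than $1.2\epsilon$, and let $t=\lfloor\gamma^2/\kappa\rfloor$. Draw $u_1,\dots,u_t$ from $p$. Give $u_i$ the partner $v_i=v$ with probability $y_{u_iv}/p(u_i)$, and no partner with the remaining probability. Call $i$ *good* if it has a partner and none of the following happens.

- The partner has $p(v_i)>\kappa/\gamma$. There are at most $\gamma/\kappa$ such elements, so this has probability at most $\gamma$.
- The partner has $p(v_i)\le\kappa/\gamma$ but equals some $u_j$. This has probability at most $t\kappa/\gamma\le\gamma$.
- Another index $j$ with a partner has $u_j=u_i$ or $v_j=v_i$. This has probability at most $2t\kappa\le\gamma$.

So $i$ is good with probability at least $1.05\epsilon$. The good pairs are disjoint, and the empirical distribution $\hat p$ of the $u_i$ violates each of them by at least $1/t$. Hence $\mathbb E\operatorname{dist}(\hat p)\ge1.05\epsilon$.

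If $t\ge C_\delta\,s(P,\epsilon)^2$ for $\delta=\epsilon/50$, Lemma 17 would give $\mathbb E\operatorname{dist}(\hat p)\le\epsilon+2\delta=1.04\epsilon$. Therefore $t$, and with it $h$ and $K$, is $O_\epsilon(s(P,\epsilon)^2)$. ■

### 3.1 About the optimality of the exponent

Under Assumption 3, the exponent $2$ in Theorem 16 cannot be lowered for any fixed $\epsilon\in[0.51,1.9]$, even on bipartite posets (Corollary 15). The exponent in Theorem 19 cannot be lowered at $\epsilon=3/4$. Since $2.5\cdot\frac34<1.9$, a better algorithm would separate the two posets of Theorem 14.

Two questions remain. For small fixed $\epsilon$ we prove only that the best exponent for efficient testers lies between $1+c(\epsilon)$ and $2$, the lower bound being conditional. Also, our lower bound concerns algorithms that receive the poset as input. Our posets become efficiently testable with few samples once their key is known, and we do not know whether a gap survives unlimited preprocessing of the poset.
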